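# Measuring the Reducible Error of General Learning Procedures Under Arbitrary High-Dimensional Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test error of a black-box learner has an irreducible part and a reducible part, and only the second tells whether the learner has converged. We construct a statistic that measures the reducible part, for any bounded kernel and any distribution of the predictors. It yields the exact boundary, up to numerical constants, for testing whether a learner has reached a prescribed accuracy against misfits of kernel norm at most $B$. The test places no restriction on the splitting ratio. With $n$ test observations, the same statistic estimates the reducible error at the minimax rate $n^{-1/2}+B^2/\{n\log(e+B^4/n)\}$. This error can therefore be measured consistently even when the misfit itself cannot be learned. The statistic is computed by one pass of a damped stochastic recursion, and its analysis requires only a fourth moment of the residuals.

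**Keywords:** General learning procedures; High-dimensional predictors; Irreducible error; Minimax optimality; Model checking

## 1. Introduction

A black-box learner is usually judged by its mean squared error (MSE) on a test set. This number does not reveal how much improvement remains possible, because it includes the unknown noise variance. He, Chen, and Zhu (2025) therefore asked for a test of whether a learner lies within a prescribed distance $r$ of the regression function. Their test adds up marginal covariances between the residuals and the predictors.

Such sums can be far from the error that they are meant to assess. Consider $p$ predictors taking the values $\pm1$ with equal probability, and call the difference between the regression function and the fitted function the misfit. If all predictors coincide and the misfit is $rX_1$, the sum of squared marginal covariances is $pr^2$. If the predictors are independent and the misfit is $X_1$, the sum is $1$. With $p=1000$ and $r=0.1$, the first learner looks ten times worse, although its reducible error is a hundred times smaller. The natural correction inverts the covariance of the predictors, which cannot be estimated in high dimensions.

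Most goodness-of-fit tests for general learners keep the test set so small that errors of size $r$ are invisible. For a test set of size $n$, He, Chen, and Zhu (2025) require $n=o(r^{-1})$. Zhang, Ding, and Yang (2023) and the kernel test of Liu, Yang, and Xu (2026) require $n=o(r^{-2})$. Javanmard and Mehrabi (2024) and Chen and Lei (2026) allow an explicit tolerance for classifiers. These papers do not determine which misfits can be detected.

Sharp answers are available under more structure. They cover Gaussian sequence models (Ingster and Suslina 2003) and kernel two-sample problems with an exact null and prescribed eigenvalue decay (Hagrass, Sriperumbudur, and Li 2024). Dicker (2014) and Verzelen and Gassiat (2018) studied the noise level in Gaussian linear models. The closest work on estimation is Kong and Valiant (2018), who used polynomials in the unknown covariance. Their result assumes that the predictors are a linear image of independent coordinates and that the noise is independent of them.

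Distribution-free results exist for categorical data. They include closeness testing (Chan et al. 2014), tolerant testing in total variation up to a logarithmic factor (Canonne et al. 2022), and the enlargement of the effective sample size from $n$ to $n\log n$ (Valiant and Valiant 2011; Wu and Yang 2019). Each term of our boundary has a counterpart in that literature. Its procedures, however, count repeated categories, and a general design has none.

In this article, we show that the smallest reducible error that can be distinguished from $r^2$, uniformly over designs and over misfits of kernel norm at most $B$, has the order of $\min(1,\Psi)$, where

$$
\Psi=r^2+\Big(\frac Bn\Big)^{2/3}+\frac{B}{n^{3/4}}+\frac{Br}{\{n\log(e+nr^4)\}^{1/2}}. \tag{1.1}
$$

There are three contributions. (a) We construct a statistic that satisfies oracle inequalities for the reducible error under every design and every bounded kernel. (b) We prove that it attains (1.1), and that no test does better for common high-dimensional kernels. (c) We determine the minimax rate for estimating the reducible error. As a by-product, we attain the $n\log n$ threshold for treatment effects with discrete covariates, which was left open by Zeng et al. (2024).

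Section 2 presents the statistic and the main theorems. Section 3 discusses implementation, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, where $P$ is the law of the predictors, and $\|\cdot\|_4$ is the $L^4(P)$ norm. The letters $c$ and $C$ denote positive numerical constants that may change from line to line. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

## 2. Methodology

### 2.1. Problem Formulation

Let $Y=m(\mathbf x)+\epsilon$, where $\mathbf x\in\mathbb S$ and $E(\epsilon\mid\mathbf x)=0$. A learning procedure produces $\hat m$ from a training set of size $n_1$. We condition on the training set and observe an independent test set $\{(\mathbf x_i,Y_i)\}_{i=1}^n$. Define the residual, the misfit, and the reducible error by

$$
\varepsilon=Y-\hat m(\mathbf x),\qquad h=m-\hat m,\qquad \Delta=\|h\|^2 .
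$$

Then $E(\varepsilon\mid\mathbf x)=h(\mathbf x)$, and the MSE equals $E\epsilon^2+\Delta$.

**Assumption 1.** $E(\varepsilon^4\mid\mathbf x)\le1$ almost surely.

**Assumption 2.** $\mathcal K$ is a measurable positive semidefinite kernel on $\mathbb S$ with $\mathcal K(\mathbf x,\mathbf x)\le1$, and its reproducing kernel Hilbert space $\mathcal H$ is separable.

Assumption 1 fixes the scale. It holds automatically for a binary response with fitted probabilities. The kernel may depend on $n$, the dimension, and the training set. Nothing is assumed about $P$.

For $0\le r\le1$ and $B\ge1$, we test

$$
H_0:\ \Delta\le r^2\qquad\text{versus}\qquad H_1:\ \Delta\ge\rho^2,\quad \|h\|_{\mathcal H}\le B. \tag{2.1}
$$

The last condition means that $h$ agrees almost surely with a function of norm at most $B$. The null hypothesis imposes no smoothness.

*Remark 1 (Relation to the uniform norm).* He, Chen, and Zhu (2025) bound $\sup|h|$ under the null, and bound $|h|$ from below on a set of nonvanishing probability under the alternative. These conditions imply the corresponding bounds on $\Delta$. Our lower bound holds for their narrower hypotheses too.

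*Remark 2 (Need for a restriction).* Theorem 2 of that paper states consistency without restricting the form of $h$. Some restriction is needed. All marginal cumulative covariances vanish when $h=X_1X_2$ and the predictors are independent and centered. Theorem 3 below, with $B$ large, shows that no test has power against all misfits.

### 2.2. Kernel Discrepancies Revisited

Let $J:\mathcal H\to L^2(P)$ be the inclusion, so that $\|J\|\le1$. For $f\in L^2(P)$, let $\mu_f$ be the spectral measure of $JJ^*$ at $f$, which is supported on $[0,1]$. For a *horizon* $N>0$, define

$$
A_N(f)=\min_{g\in\mathcal H}\Big\{\|f-g\|^2+\frac{\|g\|_{\mathcal H}^2}{N}\Big\}=\int\frac{\mu_f(du)}{1+Nu}, \tag{2.2}
$$

$$
\Delta_N(f)=\|f\|^2-A_N(f)=\sup_{g\ne0}\frac{\langle f,g\rangle^2}{\|g\|^2+\|g\|_{\mathcal H}^2/N}. \tag{2.3}
$$

We omit the argument when $f=h$. Thus $\Delta_N$ is the part of the reducible error that is visible at horizon $N$, and $A_N$ is the rest. If $\|h\|_{\mathcal H}\le B$, taking $g=h$ gives

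$$
A_N\le B^2/N,\qquad \Delta_N\ge\tfrac12\min(\Delta,\ N\Delta^2/B^2). \tag{2.4}
$$

The slope of $N\mapsto\Delta_N$ at zero is $E\{\varepsilon_1\varepsilon_2\mathcal K(\mathbf x_1,\mathbf x_2)\}$, the target of an ordinary kernel test. For uniform margins, the sum of cumulative covariances is $p/2$ times this slope for the kernel

$$
\mathcal K_0(\mathbf x,\mathbf x')=\frac1p\sum_{k=1}^pK_1(X_k,X_k'),\qquad K_1(u,v)=u^2+v^2-2\max(u,v)+\tfrac23 . \tag{2.5}
$$

These tests use the beginning of the curve, whereas $\Delta$ is its limit when $h\in\mathcal H$. Our statistic follows the curve up to horizons of order $n\log n$.

### 2.3. Test Statistic

Fix $1\le N\le n^2/4$ and a large numerical constant $\Gamma$. Put

$$
\eta=\frac{N^{1/2}}n,\qquad \lambda_i=\frac{\eta}{nN}\exp(-\Gamma\eta^2i),\qquad \nu_N=\eta\exp(\Gamma N/n).
$$

Start from the functions $w_0=U_1=0$. For $i=1,\dots,n$, compute

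$$
\begin{aligned}
R_i&=i\eta\,\varepsilon_i-U_i(\mathbf x_i),\\
w_i&=w_{i-1}+\eta R_i\,\mathcal K(\mathbf x_i,\cdot),\\
U_{i+1}+\lambda_{i+1}U_{i+1}^3&=U_i+\eta(2w_i-w_{i-1}).
\end{aligned}\tag{2.6}
$$

The last equation has a unique real solution at each point. Our statistic is

$$
T_N=c_n\sum_{i=1}^n(n+1-i)\,\varepsilon_iU_i(\mathbf x_i),\qquad c_n=\frac6{\eta\,n(n+1)(n+2)}. \tag{2.7}
$$

Recursion (2.6) is a stochastic form of the primal–dual iteration of Chambolle and Pock (2011), with $U_i/(i\eta)$ tracking $h$. When $N\gg n$, it can be useless as a predictor, because its noise may grow exponentially in $N/n$. That noise is averaged out in (2.7). The cubic term limits the influence of rare observations, and it is what removes all assumptions on the design.

**Theorem 1 (Oracle inequalities).** *There are numerical constants $\Gamma,C,c$ such that, under Assumptions 1–2 and for every $1\le N\le n^2/4$:*

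*(a)* $\{E(T_N-\Delta)^2\}^{1/2}\le C\{A_N+\nu_N+(\Delta/n)^{1/2}\}$;

*(b) with probability at least $0.95$,* $\ T_N\ge c\,\Delta_N-C\{\nu_N+(\Delta/n)^{1/2}\}$.

Part (a) gives an accurate estimate when most of the misfit is visible. Part (b) gives power even when only a small fraction is visible.

Write $\ell=\log(e+nr^4)$. We reject $H_0$ when $T_N>C_0(r^2+\nu_N)$, where

$$
N=(nB^2)^{2/3}\ \text{ if }B<n^{1/4},\qquad N=n\ell/(4\Gamma)\ \text{ otherwise}. \tag{2.8}
$$

In the remaining results, $n$ exceeds a numerical constant.

**Theorem 2 (Size and power).** *There are numerical constants $C_0,C$ such that, under Assumptions 1–2, the test rejects with probability at most $0.05$ under $H_0$. If $\rho^2\ge C\Psi$, it rejects with probability at least $0.95$ under $H_1$.*

The converse needs a kernel that separates many points.

**Assumption 3.** There are $n^2$ points in $\mathbb S$ whose Gram matrix has smallest eigenvalue at least $1/4$.

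This holds for Gaussian and Laplace kernels on $\mathbb R^p$, by taking distant points. When $p\ge2n^2$, it also holds for $\mathbf x^\top\mathbf x'/p$ on $[-1,1]^p$ and for (2.5), by taking rows of a Hadamard matrix.

**Theorem 3 (Optimality).** *Let Assumptions 2–3 hold. There are numerical constants $c,c_1$ such that, if $\rho^2\le c\min(1,\Psi)$, no test of (2.1) has both error probabilities at most $0.05$ over all laws satisfying Assumption 1. This remains true if $\hat m=0$, $Y=\pm1$, the null is narrowed to $\sup|h|\le r$, and the alternative also requires $\Pr\{|h(\mathbf x)|\ge\rho\}\ge c_1$.*

**Corollary 4 (Minimax estimation).** *Let $\ell_B=\log(e+B^4/n)$. Under Assumptions 2–3,*

$$
\inf_{\hat\Delta}\ \sup\ \{E(\hat\Delta-\Delta)^2\}^{1/2}\asymp\min\Big\{1,\ \frac1{n^{1/2}}+\frac{B^2}{n\ell_B}\Big\},
$$

*where the supremum is over all laws satisfying Assumption 1 and $\|h\|_{\mathcal H}\le B$. The upper bound does not need Assumption 3. It is attained by $T_N$, truncated to $[0,1]$, with $N=n\ell_B/(8\Gamma)$.*

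Subtracting this estimate from the test MSE estimates the irreducible error at the same rate. Both estimates are consistent when $B^2=o(n\log n)$.

In contrast, $h$ cannot be learned from the test set once $B^2\ge8n$. To see this, assign random signs to $2n$ equally likely points from Assumption 3. On average, at least half of these points are unobserved.

## 3. Implementation of the Test Statistic

### 3.1. The Splitting Ratio

Theorem 2 requires no relation among $n_1$, $n$, and $r$. The learner in Theorem 3 ignores its training data. The lower bound therefore also applies to tests that use all observations, with $n$ replaced by $n_1+n$. Doubling $n$ changes $\Psi$ by a bounded factor, so an even split is rate optimal for a given tolerance. Cross-fitting and combining $p$-values cannot improve this worst-case rate.

The error probability $0.05$ can be reduced to any $\delta$ by a majority vote over $O\{\log(1/\delta)\}$ disjoint parts of the test set.

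### 3.2. The Kernel and the Computation

The fitted function need not be smooth. If $|\hat m|\le1$, replace $\mathcal K$ by $\{\mathcal K(\mathbf x,\mathbf x')+\hat m(\mathbf x)\hat m(\mathbf x')\}/2$. The squared norm of $h$ for this kernel is at most $2\|m\|_{\mathcal H}^2+2$. Our upper bounds then hold for every bounded learner, with $B$ determined by the regression function alone.

When $B\ge n^{1/4}$, the test does not depend on $B$. Recursion (2.6) is needed only at the test points, so computing $T_N$ takes $O(n^2)$ kernel evaluations and scalar operations.

## 4. Examples

### 4.1. Additive Misfit in High Dimensions

Marginal tests are suited to additive misfits. Let $\mathbb S=[0,1]^p$, and let $\mathcal M_p$ consist of the functions $h=h_0+\sum_kh_k(X_k)$ with $\int_0^1h_k=0$ and $h_0^2+\sum_k\int_0^1(h_k')^2\le1$. The predictors may be arbitrarily dependent.

**Corollary 5 (Largest admissible dimension).** *Under Assumption 1, let $n\to\infty$ and $r\to0$. The hypotheses $\Delta\le r^2$ and $\{\Delta\ge\rho^2,\ h\in\mathcal M_p\}$ can be distinguished with error probabilities at most $0.05$, for every fixed $\rho>0$ and all large $n$, if and only if*

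$$
p=o(p_*),\qquad p_*=\min\{n^{3/2},\ n\log(e+nr^4)/r^2\}.
$$

In the example of Section 1, the marginal criterion already ranks the two learners incorrectly when $p>r^{-2}$.

### 4.2. Treatment Effects with Discrete Covariates

Suppose we observe a covariate $W\in\{1,\dots,d\}$, a treatment $A\in\{0,1\}$, and an outcome $|Y|\le1$. Assume $\pi(W)=\Pr(A=1\mid W)\ge\pi_0$. Zeng et al. (2024) showed that standard estimators of $\psi=E\{E(Y\mid W,A=1)\}$ are consistent only when $d=o(n)$. They proved a lower bound of order $n^{-1/2}+d/(n\log n)$ for $d\lesssim n\log n$, and left its attainability open.

Run (2.6) with $\mathbf x=(W,A)$, $\varepsilon=AY$, kernel $AA'I(W=W')$, and $N=n\log(e+d^2/n)/(8\Gamma)$. Let $\hat\psi=c_n\sum_i(n+1-i)U_i(W_i,1)$.

**Corollary 6 (Treatment effects).** $\{E(\hat\psi-\psi)^2\}^{1/2}\le C\pi_0^{-1}\big[n^{-1/2}+d/\{n\log(e+d^2/n)\}\big]$.

For fixed $\pi_0$ and $\delta>0$, this matches their lower bound when $d\ge n^{1/2+\delta}$. In particular, consistent estimation is possible exactly when $d=o(n\log n)$.

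## 5. Conclusion

We have determined how accurately the reducible error of a general learner can be tested and estimated over kernel classes when nothing is known about the design. One statistic attains both limits.

Two limitations remain. First, the constants in the proofs are large, and we report no numerical study. Practical use would need a sharper calibration. Second, the lower bounds concern the worst design, and particular designs permit better rates. Adapting to such designs, and treating other losses, are natural next questions.

## Appendix A. Proof of Theorem 1

In this appendix, constants do not depend on $\Gamma\ge6$, which is chosen last. Write $\varphi(\mathbf x)=\mathcal K(\mathbf x,\cdot)$, $\Sigma=J^*J$, $t=N/n=n\eta^2$, $\nu=\nu_N$, and $b_j=n+1-j$. Let $E_j$ denote expectation given the first $j$ observations. We use

$$
|h|\le1,\qquad \frac1n\le\eta\le\frac12,\qquad \eta\le\nu,\qquad c_n\sum_{j=1}^nb_j\,j\eta=1,\qquad 1\le c_nn^2N^{1/2}\le6 .
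$$

By induction, $\sup|U_{i+1}|$ and $\|w_i\|_{\mathcal H}$ are bounded by a deterministic multiple of $\sum_{j\le i}|\varepsilon_j|$. All moments below are therefore finite.

### A.1. Signal and Noise

Consider the linear recursion for $\mathbf s_i=(F_{i+1},e_i)\in L^2(P)\times\mathcal H$ given by

$$
e_i=e_{i-1}-\eta J^*F_i+\zeta_i,\qquad F_{i+1}=F_i+\eta J(2e_i-e_{i-1})+\beta_i. \tag{A.1}
$$

Following He and Yuan (2012), put $\|(F,e)\|_*^2=\|F\|^2+\|e\|_{\mathcal H}^2-2\eta\langle F,Je\rangle$. This lies between $1/2$ and $3/2$ times $\|F\|^2+\|e\|_{\mathcal H}^2$.

**Lemma A.1.** $\|\mathbf s_i\|_*^2\le\|\mathbf s_{i-1}\|_*^2+2\langle F_{i+1},\beta_i\rangle+2\langle e_i,\zeta_i\rangle_{\mathcal H}$.

*Proof.* Rewrite (A.1) as

$$
(F_{i+1}-F_i)-\eta J(e_i-e_{i-1})=\eta Je_i+\beta_i,
$$

$$
(e_i-e_{i-1})-\eta J^*(F_{i+1}-F_i)=-\eta J^*F_{i+1}+\zeta_i .
$$

Pair these with $F_{i+1}$ and $e_i$ and add. This gives $\langle\mathbf s_i,\mathbf s_i-\mathbf s_{i-1}\rangle_*=\langle F_{i+1},\beta_i\rangle+\langle e_i,\zeta_i\rangle_{\mathcal H}$. The left side is at least $(\|\mathbf s_i\|_*^2-\|\mathbf s_{i-1}\|_*^2)/2$. ∎

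Let $\xi_i=R_i\varphi(\mathbf x_i)-J^*(i\eta h-U_i)$, so that $E_{i-1}\xi_i=0$. By (2.6), $(U_{i+1},w_i)$ is the sum of two solutions of (A.1) that start at zero:

- the *signal* $(S_{i+1},v_i)$, with $\beta_i=-\lambda_{i+1}U_{i+1}^3$ and $\zeta_i=i\eta^2J^*h$;
- the *noise*, with first component $Z_{i+1}$, and with $\beta_i=0$ and $\zeta_i=\eta\xi_i$.

Thus $U_i=S_i+Z_i$. The signal is random, since it contains the whole cubic term. From $x^3(x-y)\ge(x^4-y^4)/4$, we obtain

$$
\langle U_i^3,S_i-\vartheta h\rangle\ge\tfrac14\|U_i\|_4^4-2\|Z_i\|_4^4-2(i\eta)^4\qquad\text{for }|\vartheta|\le i\eta. \tag{A.2}
$$

Define polynomials by $p_0=1$, $q_0=2$, $p_{l+1}=p_l-zq_l$, and $q_{l+1}=q_l+2p_{l+1}-p_l$. Solving (A.1) gives

$$
Z_i=\eta^2\sum_{j<i}Jq_{i-1-j}(\eta^2\Sigma)\,\xi_j. \tag{A.3}
$$

**Lemma A.2.** *For $0\le z\le\eta^2$,*

$$
p_l^2+zq_l^2\le2,\qquad |q_l|\le3(l+1),\qquad |1-p_l|\le3\min(1,l^2z),\qquad\Big|\sum_{a\le l}p_a\Big|\le3z^{-1/2}.
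$$

*Proof.* The pair $(z^{1/2}q_l,p_l)$ solves the scalar version of (A.1), with $J=z^{1/2}/\eta$ and no sources. Its squared $*$-norm equals $1$ at $l=0$, so Lemma A.1 gives the first bound. The others follow from $q_l=p_l+\sum_{a\le l}p_a$ and $1-p_l=z\sum_{a<l}q_a$. ∎

The next lemma is the central step. It shows that the noise feeds back only a small fraction of the energy removed by the cubic term.

**Lemma A.3.** *For any numbers $\omega_1\ge\dots\ge\omega_{n+1}\ge0$,*

$$
\sum_{i\le n+1}\omega_i\lambda_iE\|Z_i\|_4^4\le\frac C{\Gamma^2}\sum_{i\le n}\omega_i\lambda_i\{E\|U_i\|_4^4+(i\eta)^4\}.
$$

*Proof.* Put $Q_l(\mathbf x,\mathbf x')=\eta\langle\varphi(\mathbf x),q_l(\eta^2\Sigma)\varphi(\mathbf x')\rangle_{\mathcal H}$. This kernel is symmetric. By Lemma A.2, for every $\mathbf x$,

$$
\int Q_l^2(\mathbf x,\mathbf x')P(d\mathbf x')\le2,\qquad |Q_l|\le3\eta(l+1). \tag{A.4}
$$

Fix $i$ and $\mathbf x$, and abbreviate $Q_{(j)}=Q_{i-1-j}(\mathbf x,\mathbf x_j)$. By (A.3),

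$$
Z_i(\mathbf x)=\eta\sum_{j<i}\{R_jQ_{(j)}-E_{j-1}R_jQ_{(j)}\}. \tag{A.5}
$$

Rosenthal's inequality for martingale differences $d_j$ states that $E(\sum d_j)^4\le C\{E(\sum E_{j-1}d_j^2)^2+\sum Ed_j^4\}$ (Hall and Heyde 1980, Theorem 2.12). With $V_j(\mathbf x)=E_{j-1}R_j^2Q_{(j)}^2$, it gives

$$
EZ_i(\mathbf x)^4\le C\eta^4\Big[E\Big\{\sum_{j<i}V_j(\mathbf x)\Big\}^2+\sum_{j<i}ER_j^4Q_{(j)}^4\Big].
$$

Let $\gamma=\Gamma\eta^2$. By Cauchy–Schwarz and (A.4),

$$
\Big(\sum_{j<i}V_j\Big)^2\le\frac2\gamma\sum_{j<i}e^{\gamma(i-j)/2}V_j^2,\qquad V_j^2\le2E_{j-1}R_j^4Q_{(j)}^2 .
$$

By the symmetry of $Q_l$, we have $\int V_j^2\,dP\le4E_{j-1}R_j^4$ and

$$
\int Q_{(j)}^4P(d\mathbf x)\le18\eta^2(i-j)^2\le C\gamma^{-1}e^{\gamma(i-j)/2}.
$$

Consequently,

$$
E\|Z_i\|_4^4\le C\eta^4\gamma^{-1}\sum_{j<i}e^{\gamma(i-j)/2}ER_j^4 .
$$

Multiply by $\omega_i\lambda_i\le\omega_j\lambda_je^{-\gamma(i-j)}$ and sum over $i>j$. The coefficient of $\omega_j\lambda_jER_j^4$ is at most $C\eta^4/\gamma^2=C/\Gamma^2$. Finally, $ER_j^4\le8\{(j\eta)^4+E\|U_j\|_4^4\}$. ∎

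### A.2. Proof of Part (a)

For a fixed function $f$ with $|f|\le1$, put

$$
T^S(f)=c_n\sum_{j\le n}b_j\langle f,S_j\rangle,\qquad T^Z(f)=c_n\sum_{j\le n}b_j\langle f,Z_j\rangle .
$$

Then $T_N=T^S(h)+T^Z(h)+T^0$, where $T^0=c_n\sum_jb_j\{\varepsilon_jU_j(\mathbf x_j)-\langle h,U_j\rangle\}$ is a sum of martingale differences.

**Lemma A.4.** *For $\Gamma$ large enough:*

*(i)* $\sum_{i\le n}\lambda_iE\|U_i\|_4^4\le CN(A_N+\eta)$;

*(ii)* $E\{T^S(f)-\langle f,h\rangle\}^2\le CA_N(f)(A_N+\eta)$;

*(iii)* $\max_{i\le n}E\|U_i\|^2\le CnN(\Delta/n+\nu^2)$.

*Proof.* Let $g$ attain $A_N$, and put $F_i=S_i-i\eta h$ and $e_i=v_i-g$. This pair solves (A.1) with $\zeta_i=0$ and $\beta_i=-\eta(h-g)-\lambda_{i+1}U_{i+1}^3$. Its initial state is $\mathbf s_0=(-\eta h,-g)$, so $\|\mathbf s_0\|_*^2\le CN(A_N+\eta)$. Let

$$
M=\max_{0\le k\le n}E(\|F_{k+1}\|^2+\|e_k\|_{\mathcal H}^2).
$$

Sum Lemma A.1 over $i\le k$, use (A.2), and take expectations. Then apply Lemma A.3 with $\omega_i=I(i\le k+1)$, and note that $\sum_i\lambda_i(i\eta)^4\le C\eta N$. For large $\Gamma$,

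$$
E\|\mathbf s_k\|_*^2+\frac14\sum_{i\le k+1}\lambda_iE\|U_i\|_4^4\le CN(A_N+\eta)+2(NA_NM)^{1/2}.
$$

Maximizing over $k$ gives $M\le CN(A_N+\eta)$, and (i) follows.

For (ii), let $g_f$ attain $A_N(f)$. We have $T^S(f)-\langle f,h\rangle=c_n\sum_{k\le n}\sum_{j\le k}\langle f,F_j\rangle$. By (A.1),

$$
\sum_{j\le k}\langle f,F_j\rangle=\eta^{-1}\langle g_f,e_0-e_k\rangle_{\mathcal H}+\sum_{j\le k}\langle f-g_f,F_j\rangle .
$$

The right side has root mean square at most $3n\{A_N(f)M\}^{1/2}$. This proves (ii).

For (iii), (A.4) and (A.5) give $E\|Z_i\|^2\le4\eta^2\sum_{j<i}(N+E\|U_j\|^2)$. Since $U_i=F_i+i\eta h+Z_i$ and $A_N\le\Delta$, Gronwall's inequality yields

$$
E\|U_i\|^2\le CN(\Delta+\eta+t)e^{12t}.
$$

Now use $\eta\le t$, $\Delta e^{12t}\le\Delta+12te^{12t}$, and $te^{12t}\le n\nu^2$. ∎

Define

$$
\bar D=\frac1N\sum_{j\le n}(b_j/n)^2\lambda_jE\|U_j\|_4^4,\qquad \alpha(f)=\min\{A_N(f),\Delta_N(f)\}.
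$$

**Lemma A.5.** $E\,T^Z(f)^2\le C\{(\|f\|^2+\Delta)/n+\nu^2+\alpha(f)(\bar D\nu)^{1/2}\}$.

*Proof.* By (A.3), $T^Z(f)=c_n\sum_jb_j\langle g_j,\xi_j\rangle_{\mathcal H}$, with the deterministic functions

$$
g_j=\frac{\eta^2}{b_j}\sum_{l=0}^{b_j-2}(b_j-1-l)\,q_l(\eta^2\Sigma)J^*f .
$$

Put $\bar p_j=b_j^{-1}\sum_{a<b_j}p_a$. Since $zq_l=p_l-p_{l+1}$,

$$
Jg_j=\{1-\bar p_j(\eta^2JJ^*)\}f,\qquad \|g_j\|_{\mathcal H}^2=\int_{u>0}u^{-1}\{1-\bar p_j(\eta^2u)\}^2\mu_f(du).
$$

Lemma A.2 gives

$$
|1-\bar p_j(\eta^2u)|\le3\min(1,Nu),\qquad |\bar p_j(\eta^2u)|\le3(n/b_j)\min\{1,(Nu)^{-1/2}\}.
$$

Comparing with (2.2) and (2.3), we get

$$
\|g_j\|^2\le C\Delta_N(f),\qquad \|f-g_j\|^2\le C(n/b_j)^2A_N(f),\qquad \|g_j\|_{\mathcal H}^2\le CN\alpha(f).
$$

We have $|g_j|\le\|g_j\|_{\mathcal H}$ everywhere, and $|g_j|\le2|f-g_j|$ wherever $|g_j|>2$. Hence

$$
\int g_j^4\,I(|g_j|>2)\,dP\le C(n/b_j)^2N\alpha(f)^2 .
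$$

Splitting according to whether $|g_j|>2$, and using Cauchy–Schwarz, we find

$$
E\langle g_j,\xi_j\rangle_{\mathcal H}^2\le ER_j^2g_j(\mathbf x_j)^2\le CN\|f\|^2+8E\|U_j\|^2+C\frac n{b_j}N^{1/2}\alpha(f)(E\|U_j\|_4^4)^{1/2}.
$$

Multiply by $c_n^2b_j^2$ and sum over $j$. By Lemma A.4(iii), the first two terms contribute at most $C\{(\|f\|^2+\Delta)/n+\nu^2\}$. By Cauchy–Schwarz, the third contributes at most

$$
\frac{C\alpha(f)}{n^2N^{1/2}}\Big(\frac{nN\bar D}{\lambda_n}\Big)^{1/2}=C\alpha(f)(\bar D\nu)^{1/2}.\qquad∎
$$

By Assumption 1, $E(T^0)^2\le c_n^2n^3\max_jE\|U_j\|^2$. Lemmas A.4(iii) and A.5 therefore give

$$
E\{T_N-T^S(h)\}^2\le C\{\Delta/n+\nu^2+\alpha(h)(\bar D\nu)^{1/2}\}. \tag{A.6}
$$

We have $\alpha(h)\le A_N$, and $\bar D\le C(A_N+\nu)$ by Lemma A.4(i). Together with Lemma A.4(ii), this proves part (a).

### A.3. Proof of Part (b)

*Step 1: the signal term dominates its own energy.* Let $\mathbf s_i=(S_{i+1},v_i)$ and $y_i=\eta\langle h,Jv_i\rangle$. By (A.1),

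$$
\langle h,S_{i+1}-S_i\rangle=2y_i-y_{i-1}-\lambda_{i+1}\langle h,U_{i+1}^3\rangle .
$$

With $G_i=(n-i)(n-i+3)/2$, summation by parts gives

$$
T^S(h)=c_n\sum_{i=1}^{n-1}\Big\{G_iy_i-\binom{n+1-i}2\lambda_{i+1}\langle h,U_{i+1}^3\rangle\Big\}. \tag{A.7}
$$

Lemma A.1 gives

$$
i\eta y_i\ge\tfrac12(\|\mathbf s_i\|_*^2-\|\mathbf s_{i-1}\|_*^2)+\lambda_{i+1}\langle U_{i+1}^3,S_{i+1}\rangle. \tag{A.8}
$$

Put $\omega_{i+1}=c_nG_i/(i\eta)$ for $1\le i\le n$, and $\omega_1=\omega_2$. These weights decrease to $\omega_{n+1}=0$. With $n_0=\lceil n/2\rceil$, they satisfy

$$
\frac{b_j^2}{2n^2N}\le\omega_j\le\frac{Cn}{jN}\quad(2\le j\le n),\qquad \omega_{i+1}-\omega_{i+2}\ge\frac1{nN}\quad(1\le i\le n_0).
$$

In particular, $\sum_j\omega_j\lambda_j(j\eta)^4\le C\eta$. Define

$$
D=\sum_j\omega_j\lambda_j\|U_j\|_4^4,\qquad \Pi=\sum_j\omega_j\lambda_j\|Z_j\|_4^4,\qquad \mathcal E=\frac1{nN}\sum_{i\le n_0}(\|S_{i+1}\|^2+\|v_i\|_{\mathcal H}^2).
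$$

Then $\bar D\le2ED$, and Lemma A.3 gives

$$
E\Pi\le C\Gamma^{-2}(ED+\eta). \tag{A.9}
$$

Insert (A.8) into (A.7) and sum the energy differences by parts. Since $\binom{n+1-i}2\le G_i$, inequality (A.2) applies to the cubic terms. We obtain

$$
T^S(h)\ge\tfrac14\mathcal E+\tfrac14D-2\Pi-C\eta. \tag{A.10}
$$

*Step 2: the energy dominates $\Delta_N$.* For any $g\in\mathcal H$, (A.1) gives

$$
\eta^2\binom{k+1}2\langle h,g\rangle=\langle g,v_k\rangle_{\mathcal H}+\eta\sum_{i\le k}\langle g,S_i\rangle .
$$

Sum over $k\le n_0$ and apply Cauchy–Schwarz to get

$$
\frac{nN}{48}|\langle h,g\rangle|\le(\|g\|_{\mathcal H}^2+N\|g\|^2)^{1/2}(n^2N\mathcal E)^{1/2}.
$$

By (2.3), $\mathcal E\ge\Delta_N/48^2$.

*Step 3: $D+\Pi$ is never much smaller than $ED$.* Let primes denote a run on an independent sample. The difference of the two signals solves (A.1) from zero, with $\zeta_i=0$. By Lemma A.1, for every $k$,

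$$
\sum_{j\le k}\lambda_j\langle U_j^3-U_j'^3,\ S_j-S_j'\rangle\le0 .
$$

The same holds with the nonincreasing weights $\omega_j$ inserted. Young's inequality gives $(x^3-y^3)(x-y-z)\ge x^4/2-C(y^4+z^4)$. Taking $x=U_j$, $y=U_j'$, and $z=Z_j-Z_j'$, we find $D\le C(D'+\Pi'+\Pi)$.

Now take the expectation over the unprimed run only, and use (A.9). For large $\Gamma$, this gives $D'+\Pi'\ge c\,ED-\eta$ almost surely. The same bound holds for $D+\Pi$.

*Step 4: conclusion.* By Steps 1–3, there is a constant $c_2>0$, independent of $\Gamma$, such that almost surely

$$
T^S(h)\ge c_2(\Delta_N+ED)-3\Pi-C\eta .
$$

By (A.9) and Markov's inequality, we can fix $\Gamma$ so that $3\Pi\le c_2ED/2+\eta$ with probability at least $0.975$. By (A.6) and Chebyshev's inequality, with probability at least $0.975$,

$$
|T_N-T^S(h)|\le C\{(\Delta/n)^{1/2}+\nu+(\Delta_N+ED)^{3/4}\nu^{1/4}\}.
$$

By Young's inequality, the right side is at most $c_2(\Delta_N+ED)/2+C\{(\Delta/n)^{1/2}+\nu\}$. Part (b) follows. ∎

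## Appendix B. Proofs of Theorems 2 and 3

From now on, $\Gamma$ is fixed and is absorbed into the constants.

### B.1. Proof of Theorem 2

Under $H_0$, we have $A_N\le\Delta\le r^2$ and $(\Delta/n)^{1/2}\le r^2+\nu_N$. Theorem 1(a) gives $ET_N^2\le C(r^2+\nu_N)^2$. This controls the size when $C_0$ is large.

By Theorem 1(b), the power is at least $0.95$ whenever

$$
\Delta_N\ge C\{r^2+\nu_N+(\Delta/n)^{1/2}\}. \tag{B.1}
$$

If $B<n^{1/4}$, then $N\le n$ and $\nu_N\asymp B^2/N=(B/n)^{2/3}\ge1/n$. By (2.4), condition (B.1) holds when $\Delta\ge C\{r^2+(B/n)^{2/3}\}$.

If $B\ge n^{1/4}$, then $\nu_N\le n^{-1/2}e^{2\Gamma N/n}\le2(r^2+n^{-1/2})$. Also $\Delta\le1$. By (2.4), condition (B.1) holds when

$$
\Delta\ge C\big[r^2+n^{-1/2}+B\{(r^2+n^{-1/2})/(n\ell)\}^{1/2}\big].
$$

The right side is at most $C\Psi$, because $n^{-1/2}\le Bn^{-3/4}$. ∎

### B.2. A Pair of Indistinguishable Mixtures

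We use Poissonization and moment matching, as in Wu and Yang (2019). Here the moments are matched in two variables, so that the null satisfies a uniform bound. Notation in this subsection is local.

**Lemma B.1.** *There are numerical constants $c_0,c_1,C_2$ with the following property. Let $\bar r^2=\max(r^2,c_0n^{-1/2})$ and $\bar r\le a\le1$, and take at least $C_2n\ell a^2/\bar r^2$ distinct points. Consider the laws with $\mathbf x$ supported on these points, $\varepsilon=\pm1$, and $|h|\le a$. No test of $\sup|h|\le r$ against $\Pr\{|h(\mathbf x)|=a\}\ge c_1$ has both error probabilities at most $0.05$.*

*Proof.* If $r^2\le c_0n^{-1/2}$, let $L=0$. Otherwise let $L=\lceil C_3\ell\rceil$, with $C_3$ chosen below. Put

$$
\theta_2=\frac{L+1}{40},\qquad \theta_1=\frac{\theta_2}{(L+1)^2},\qquad \theta_0=\frac{\theta_1\bar r^2}{a^2}.
$$

*Step 1: matching moments.* We claim that there is a signed measure $\sigma$ on $[\theta_1,\theta_2]\times[0,\bar r]$, of total variation at most $C_1=2e^5$, such that

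$$
\int\theta^jv^i\,d\sigma=\theta_0^ja^i\qquad(1\le j\le L,\quad 2\le i\le j+1,\quad i\text{ even}). \tag{B.2}
$$

For $L=0$, take $\sigma=0$. Otherwise, let $\Phi(\theta,v)=\sum_{j=1}^L\theta^j\Phi_j(v)$ lie in the span of these monomials, with $|\Phi|\le1$ on the rectangle.

By Bernstein's inequality, a polynomial of degree $L$ that is bounded by $1$ on $[-1,1]$ is bounded at a complex point $x$ by

$$
\max_\pm|x\pm(x^2-1)^{1/2}|^L\le\exp\{L(2|x-1|)^{1/2}\}.
$$

Map $[\theta_1,\theta_2]$ affinely onto $[-1,1]$, sending $\theta_1$ to $1$. On the circle $|\theta|=4\theta_1$, we have $|x-1|\le10/L^2$, and hence $|\Phi|\le e^5$. Cauchy's estimate and evenness give $|\Phi_j(v)|\le e^5(4\theta_1)^{-j}$ for $|v|\le\bar r$.

Since $\Phi_j$ has degree at most $j+1$, Bernstein's inequality also gives $|\Phi_j(a)|\le(2a/\bar r)^{j+1}e^5(4\theta_1)^{-j}$. Therefore

$$
|\Phi(\theta_0,a)|\le2e^5\sum_{j\ge1}2^{-j}(\bar r/a)^{j-1}\le C_1 .
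$$

The Hahn–Banach and Riesz representation theorems now supply $\sigma$.

*Step 2: the priors.* Let $\mu_0=\sigma^+$, $\mu_1=\delta_{(\theta_0,a)}+\sigma^-$, and $\mu_2=\delta_{(\theta_2,0)}$. Put $\Lambda=\sum_{\iota=0}^2\int\theta^{-1}d\mu_\iota$ and $d=\lceil4n\Lambda\rceil$. Since $1\le\Lambda\le(C_1+2)/\theta_0$, we have $d\le5n\Lambda\le C_2n\ell a^2/\bar r^2$.

Each of $d$ points independently receives a uniform random sign and a triple $(\iota,\theta,v)$ with law $\Lambda^{-1}\theta^{-1}\mu_\iota(d\theta,dv)$. The probability of a point is proportional to its $\theta$. Under prior $s\in\{0,1\}$, the misfit is the sign times $v$ at points with $\iota=s$, and zero elsewhere. Under prior $0$, we always have $\sup|h|\le r$.

The sum $\Theta$ of the $\theta$ values has mean at least $8n$ and variance at most $\theta_2E\Theta$. Points with triple $(1,\theta_0,a)$ account for at least a fraction $1/(C_1+2)$ of this mean. Take $c_1=1/\{2(C_1+2)\}$. By Chebyshev's inequality, prior $1$ lies in the alternative with probability $1-O(\log n/n)$.

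Suppose that we observe a Poisson$(\theta)$ number of responses at each point. With probability $1-O(\log n/n)$, there are at least $n$ observations. After a random ordering, the first $n$ form a sample from the selected law. It thus suffices to show that the two Poisson mixtures are within total variation distance $1/2$.

*Step 3: the distance.* Let $P_s(k,\mathbf y)$ be the probability, under prior $s$, that a given point yields $k$ responses $\mathbf y\in\{\pm1\}^k$. Let $\mathrm e_i$ be the elementary symmetric polynomials. Then

$$
(P_1-P_0)(k,\mathbf y)=\frac{2^{-k}}{\Lambda k!}\sum_{\substack{2\le i\le k\\ i\text{ even}}}\mathrm e_i(\mathbf y)\int e^{-\theta}\theta^{k-1}v^i\,d(\mu_1-\mu_0),
$$

and the points of type $2$ give

$$
P_0(k,\mathbf y)\ge\frac{2^{-k}}{\Lambda k!}e^{-\theta_2}\theta_2^{k-1}.
$$

Expand $e^{-\theta}$ in powers $\theta^l$. By (B.2), the terms with $j=k-1+l\le L$ vanish. Since $\theta_0a^2=\theta_1\bar r^2$, the other terms satisfy

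$$
\Big|\int\theta^jv^i\,d(\mu_1-\mu_0)\Big|\le(C_1+1)\bar r^2\theta_2^j .
$$

Using $\sum_i|\mathrm e_i(\mathbf y)|\le2^k$ and $I(j>L)\le2^{k+l-L}$, we get

$$
|P_1-P_0|(k,\mathbf y)\le\frac{2^{-k}}{\Lambda k!}(C_1+1)\bar r^2\,2^{-L}4^k\theta_2^{k-1}e^{2\theta_2}.
$$

It follows that

$$
d\,\chi^2(P_1,P_0)\le Cn\bar r^4\,4^{-L}e^{21\theta_2}\le Cn\bar r^4\,2^{-L}.
$$

This is at most $1/2$ when $c_0$ is small and $C_3$ is large. The $\chi^2$ divergence between the product mixtures is then at most $e^{1/2}-1<1$, so their total variation distance is at most $1/2$. ∎

### B.3. Proof of Theorem 3

Take $\hat m=0$ and $Y=\pm1$. By Assumption 3, values bounded by $a$ on $d\le n^2$ of the given points have an interpolant with

$$
\|h\|_{\mathcal H}^2\le4da^2. \tag{B.3}
$$

We show that testing is impossible in three ranges of $\rho$.

First, let $\rho\le\min(r,1/2)$. The law on a single point with $h=\rho$ belongs to both hypotheses.

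Second, put $B'=\min(B,n^{1/4})$, $a^2=(B'/n)^{2/3}/4$, and $d=\lceil B'^2/(8a^2)\rceil\le n$. Let $\mathbf x$ be uniform on $d$ points. Compare $h=0$ with $h=\pm a$, using independent random signs. By (B.3), $\|h\|_{\mathcal H}\le B$. If $\bar s$ is the mean of $d$ independent signs, then

$$
1+\chi^2=E(1+a^2\bar s)^n\le\exp\{n^2a^4/(2d)\}\le e^{1/16}.
$$

Testing is therefore impossible for $\rho\le a$. When $B\le n^{1/4}$, we have $\Psi\asymp r^2+(B/n)^{2/3}$, and the proof is complete.

Third, let $B>n^{1/4}$. The first two cases cover $\rho^2\le c\bar r^2$. Put $a^2=\min\{1,c'B\bar r/(n\ell)^{1/2}\}$ for a small constant $c'$. Since $\ell\lesssim n^{1/2}\bar r^2$, we have $a^2\gtrsim\min(1,\Psi)$. If $a<\bar r$, nothing remains to be proved. Otherwise, apply Lemma B.1 with

$$
d=\lceil C_2n\ell a^2/\bar r^2\rceil\le Cn^{3/2}\le n^2 .
$$

By (B.3), $\|h\|_{\mathcal H}^2\le Cc'^2B^2\le B^2$. Testing is thus impossible for $\rho^2\le c_1a^2$. ∎

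## Appendix C. Proofs of the Corollaries

*Proof of Corollary 4.* For the stated horizon,

$$
\nu_N\le n^{-1/2}(e+B^4/n)^{1/4}\lesssim n^{-1/2}+B^2/(n\ell_B). \tag{C.1}
$$

Theorem 1(a) and (2.4) give the upper bound.

For the lower bound, compare the values $h=1/4$ and $h=1/4+cn^{-1/2}$ at a single point. This gives the term $n^{-1/2}$. Next put $a^2=\min\{1,c'B^2/(n\ell_B)\}$ and $r^2=c_1a^2/2$. If $r^2\le c_0n^{-1/2}$, the first bound suffices.

Otherwise, apply Lemma B.1. Since $\ell\le\ell_B$, it uses $d\lesssim n\ell_B$ points. By (B.3), both hypotheses lie in the ball when $c'$ is small. Their values of $\Delta$ differ by at least $c_1a^2/2$. An estimator with root mean squared error below $c_1a^2/20$ would therefore contradict the lemma. ∎

*Proof of Corollary 5.* We have

$$
K_1(u,v)/2=\int_0^1\{s-I(u\le s)\}\{s-I(v\le s)\}\,ds .
$$

Thus $K_1/2$ is the reproducing kernel of the mean-zero functions with squared norm $\int(g')^2$. For $\mathcal K=1/3+\mathcal K_0$, which satisfies Assumption 2, every $h\in\mathcal M_p$ has $\|h\|_{\mathcal H}^2\le\max(3,p/2)$. If $p=o(p_*)$, then $\Psi\to0$ and Theorem 2 applies.

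Conversely, $\mathcal M_p$ contains the ball of squared radius $p/2$ for $\mathcal K_0$. On $\{0,1\}$, we have $K_1(u,v)=1/6+(2u-1)(2v-1)/2$. A Hadamard matrix whose order is the largest power of two not exceeding $p$ therefore gives at least $p/2$ points for which (B.3) holds.

Suppose that $p/p_*$ is bounded away from zero along a subsequence. Since $n\ell/\bar r^2\asymp p_*$, we can fix $a>0$ so small that Lemma B.1 needs at most $p/8$ points. Its alternatives then lie in $\mathcal M_p$, and testing is impossible for $\rho^2=c_1a^2$. ∎

*Proof of Corollary 6.* Let $f=\pi_0A/\pi(W)$. Both $f$ and $h$ are bounded by $1$ and have squared kernel norm at most $d$. Moreover, $\langle f,h\rangle=\pi_0\psi$ and $\langle f,U_j\rangle=\pi_0E_{j-1}U_j(W_j,1)$. Hence

$$
\hat\psi-\psi=\pi_0^{-1}\{T^S(f)-\langle f,h\rangle+T^Z(f)\}+c_n\sum_jb_j\{U_j(W_j,1)-E_{j-1}U_j(W_j,1)\}.
$$

The last term has variance at most $\pi_0^{-1}c_n^2n^3\max_jE\|U_j\|^2$. Lemmas A.4 and A.5 bound the root mean squared error by $C\pi_0^{-1}(d/N+\nu_N+n^{-1/2})$. Apply (C.1) with $B^2=d$. ∎

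## References

Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022), "The Price of Tolerance in Distribution Testing," in *Conference on Learning Theory*.

Chambolle, A., and Pock, T. (2011), "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," *Journal of Mathematical Imaging and Vision*, 40, 120–145.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014), "Optimal Algorithms for Testing Closeness of Discrete Distributions," in *ACM-SIAM Symposium on Discrete Algorithms*.

Chen, Y., and Lei, J. (2026), "Evaluating Black-Box Classifiers via Stable Adaptive Two-Sample Inference," arXiv:2604.05470.

Dicker, L. H. (2014), "Variance Estimation in High-Dimensional Linear Models," *Biometrika*, 101, 269–284.

Hagrass, O., Sriperumbudur, B. K., and Li, B. (2024), "Spectral Regularized Kernel Two-Sample Tests," *The Annals of Statistics*, 52, 1076–1101.

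Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

He, B., and Yuan, X. (2012), "Convergence Analysis of Primal-Dual Algorithms for a Saddle-Point Problem: From Contraction Perspective," *SIAM Journal on Imaging Sciences*, 5, 119–149.

He, C., Chen, C., and Zhu, L. (2025), "A Goodness-of-Fit Assessment for General Learning Procedures in High Dimensions," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2025.2529602.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Javanmard, A., and Mehrabi, M. (2024), "GRASP: A Goodness-of-Fit Test for Classification Learning," *Journal of the Royal Statistical Society*, Series B, 86, 215–245.

Kong, W., and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," arXiv:1805.01626.

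Liu, X., Yang, Y., and Xu, W. (2026), "SPARK: A General Goodness-of-Fit Assessment via Residual Projection," arXiv:2609.37705.

Valiant, G., and Valiant, P. (2011), "The Power of Linear Estimators," in *IEEE Symposium on Foundations of Computer Science*.

Verzelen, N., and Gassiat, E. (2018), "Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios," *Bernoulli*, 24, 3683–3710.

Wu, Y., and Yang, P. (2019), "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen," *The Annals of Statistics*, 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024), "Causal Inference with High-Dimensional Discrete Covariates," arXiv:2405.00118.

Zhang, J., Ding, J., and Yang, Y. (2023), "Is a Classification Procedure Good Enough?—A Goodness-of-Fit Assessment Tool for Classification Learning," *Journal of the American Statistical Association*, 118, 1115–1125.
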